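# Counting spurious singular values in the complex moment-based method with nonlinear transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complex moment-based method of Imakura and Sakurai can return more singular values in the target interval than the matrix has there. With $L$ input vectors and no transformation, the excess is at most $L$. We determine what a nonlinear transformation $z=g(s)$ does to this bound. We assume exact arithmetic and no low-rank truncation, and we first study the block Krylov subspace of $g^{-1}(A^{\rm T}A)$ that the method approximates. If the subspace is large enough, the worst-case excess is exactly $Lk$, where $k$ is the least degree in a weighted Zolotarev problem. For a class of transformations that includes $g=\exp$, a ratio of two conformal moduli gives $k$ to within one. For $g=\exp$ and singular values in a range of ratio $\kappa$, the bound $L$ holds for all target intervals if and only if $\kappa\le46.06\ldots$, and the largest $k$ is asymptotic to $C_*\log\kappa$ with $C_*\approx0.113$. We also prove a version for the quadrature rule used in practice, valid for sufficiently many quadrature points.

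## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have singular values $\sigma_1,\dots,\sigma_n$, and suppose that the $t$ singular triplets with $\sigma_i\in(a,b)$ are wanted. Imakura and Sakurai [1], building on [2], compute them by projection onto a subspace formed from $L$ input vectors and $M$ complex moments. They change the integration variable by $z=g(s)$, and they show that $g=\exp$ greatly improves the accuracy when the singular values cover many orders of magnitude.

They also note that spurious values may appear in the target interval, and they propose an index to detect them. We ask how many there can be, and whether the transformation affects their number. If $\widehat t$ computed values lie in $(a,b)$, we measure this number by the excess $\widehat t-t$.

Without a transformation, $\widehat t-t\le L$. For $L=1$, this is the classical separation property of the zeros of orthogonal polynomials [3, §3.41]. For blocks, it follows from the fact that a block Krylov subspace has a residual of rank at most $L$; see [4, Ch. 10]. Interlacing extends to rational Krylov subspaces [5], whereas general subspaces can pollute any spectral gap [6]. Recent work removes spurious values by refined projection [7] or stabilizes the extraction by randomization [8], but does not count them. The transformed method uses a Krylov subspace of one matrix and projects another, so the rank argument does not apply. We know of no earlier bound for this situation.

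Our results assume exact arithmetic and no truncation. Except for Theorem 5, they concern the Krylov subspace (2) below, on which the analysis in [1] is based.

- For every continuous increasing transformation and $t\le LM$, the maximum of $\widehat t$ is $\min\{LM,\,t+Lk\}$. Here $k$ is the least degree of a rational function that satisfies two one-sided inequalities (Theorem 1).
- We characterize the transformations with $k=1$ (Theorem 2). Under a cross-ratio condition, we give $k$ in closed form to within one (Theorem 3).
- For $g=\exp$, we find the condition number at which the classical bound first fails and the growth rate of $k$ (Theorem 4). We transfer the count to the actual quadrature rule in the limit of many points (Theorem 5).
- For $g=\exp$, Gaussian inputs nearly attain the worst case if the filter is fixed, $t=0$, the spectrum has a positive limiting density, and $M$ and $b/a$ are large (Theorem 6).

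Our upper bound multiplies by a rational function at a cost in dimension. This idea is familiar from the singular value bounds of Beckermann and Townsend [9]. We add a duality argument which shows that, for this counting problem, it loses nothing.

Section 2 recalls the method. Section 3 treats general transformations, Section 4 treats $g=\exp$, and Section 5 concludes. We write $\mathcal R(X)$ for the range of $X$ and count all values with multiplicity.

## 2 Complex moment-based method with nonlinear transformation

Fix $0<c<a<b<d$, and assume that all singular values of $A$ lie in $[c,d]$. Put

$$H=A^{\rm T}A,\quad \alpha=a^2,\quad\beta=b^2,\quad E_-=[c^2,\alpha],\quad E_+=[\beta,d^2],\quad E=E_-\cup E_+ .$$

Let $h=g^{-1}$ be continuous and strictly increasing on $[c^2,d^2]$, and let $T=h(H)$.

Given quadrature points $\tau_i$, weights $\psi_i$, an iteration count $\ell$ and an input $V_{\rm in}\in\mathbb R^{n\times L}$, Algorithm 2 of [1] forms $\widehat S=[\widehat S_0,\dots,\widehat S_{M-1}]$, where

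$$\widehat S_j=f_j(H)f_0(H)^{\ell-1}V_{\rm in},\qquad f_j(x)=\sum_{i=1}^N\frac{\psi_i\tau_i^j}{g(\tau_i)-x}.\tag{1}$$

Without truncation, it returns the singular values of $A\widetilde V$, where $\widetilde V$ is an orthonormal basis of $\mathcal R(\widehat S)$. Their squares are the Ritz values of $H$ on $\mathcal R(\widehat S)$.

The analysis in [1] uses the relation $f_j\approx h^jf_0$, which is exact for $g(s)=s$ and $M\le N$. Under this relation, the subspace is

$$\mathcal K=\mathcal R([Y,TY,\dots,T^{M-1}Y]),\qquad Y=[y_1,\dots,y_L]\in\mathbb R^{n\times L},\tag{2}$$

where $Y$ is the filtered input. From now on $Y$ is arbitrary, and $\widehat t$ denotes the number of Ritz values of $H$ on $\mathcal K$ in $(\alpha,\beta)$. We return to (1) in Section 4.2.

## 3 Number of spurious singular values for a general transformation

### 3.1 Derivation of the exact worst case

Let $k$ be the least integer for which there are complex polynomials $p,q$ of degree at most $k$, not both zero, such that

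$$(x-\beta)\,|p(h(x))|^2\ \ge\ (x-\alpha)\,|q(h(x))|^2\qquad(x\in E).\tag{3}$$

If there is no such integer, let $k=\infty$. The number $k$ does not depend on $n$, $L$, $M$ or $t$.

**Theorem 1.**

(i) *Every $A$ with singular values in $[c,d]$ and every $Y$ satisfy $\widehat t\le\min\{LM,\ t+Lk\}$.*

(ii) *For any $t\le LM$ distinct target singular values in $(a,b)$, there are such $A$ and $Y$ that have these target values, satisfy $\dim\mathcal K=LM$, and give equality.*

*Proof.* (i) The bound $LM$ is clear, so assume $k<M$. We work over $\mathbb C$, which does not change the Ritz values. For a vector $z=(z_1,\dots,z_L)$ of polynomials of degree less than $M$, put $\Phi z=\sum_l z_l(T)y_l$. The range of $\Phi$ is $\mathcal K$.

Let $n_0=\dim\ker\Phi$. Let $n_-$ and $n_+$ be the numbers of Ritz values that are $\le\alpha$ and $\ge\beta$, respectively. Then

$$\widehat t=LM-n_0-n_--n_+.\tag{4}$$

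Take $p,q$ as in (3). Let $\mathcal Z$ consist of those $z$ of degree less than $M-k$ for which $u=\Phi z$ satisfies three conditions:

- $u$ is orthogonal to the $t$ target eigenvectors of $H$;
- $p(T)u=\Phi(pz)$ is orthogonal to the Ritz vectors with values $\ge\beta$;
- $q(T)u=\Phi(qz)$ is orthogonal to the Ritz vectors with values $\le\alpha$.

Then $\dim\mathcal Z\ge L(M-k)-t-n_--n_+$. For $z\in\mathcal Z$, expand $u$ in eigenvectors of $H$. Only eigenvalues in $E$ occur, so (3) gives

$$\langle p(T)u,(H-\beta I)p(T)u\rangle\ \ge\ \langle q(T)u,(H-\alpha I)q(T)u\rangle .$$

Both $p(T)u$ and $q(T)u$ belong to $\mathcal K$. By the second condition, the left side is negative unless $p(T)u=0$. By the third, the right side is positive unless $q(T)u=0$. Hence both vectors vanish.

Multiplication by whichever of $p,q$ is nonzero therefore embeds $\mathcal Z$ in $\ker\Phi$. Thus $n_0\ge\dim\mathcal Z$, and (4) gives $\widehat t\le t+Lk$.

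(ii) Let $1\le j\le k$ and $e(x)=(1,h(x),\dots,h(x)^{j-1})^{\rm T}$. We claim that there are finitely many distinct $x_i\in E$ and weights $w_i>0$ with

$$\sum_i w_i(x_i-\alpha)e(x_i)e(x_i)^{\rm T}\succ0,\qquad \sum_i w_i(\beta-x_i)e(x_i)e(x_i)^{\rm T}\succ0.\tag{5}$$

Otherwise, the convex cone of all such pairs of sums misses the open cone of pairs of positive definite matrices. A separating hyperplane then gives $P,Q\succeq0$, not both zero, with

$$(x-\alpha)\,e(x)^{\rm T}Qe(x)+(\beta-x)\,e(x)^{\rm T}Pe(x)\le0\qquad(x\in E).$$

As polynomials in $s=h(x)$, the two quadratic forms have degree at most $2j-2$, are nonnegative on $\mathbb R$, and are not both zero. Pairing conjugate roots, we write them as $|q(s)|^2$ and $|p(s)|^2$ with $\deg p,\deg q\le j-1$. This contradicts the minimality of $k$ and proves the claim.

Adding the two matrices in (5) shows that the vectors $(\sqrt{w_i}\,h(x_i)^\nu)_i$, $0\le\nu<j$, are independent. Let $\mathcal K'$ be their span. By (5), all $j$ Ritz values of ${\rm diag}(x_i)$ on $\mathcal K'$ lie in $(\alpha,\beta)$.

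Now split the target eigenvalues into $L$ groups whose sizes $t_l\le M$ differ by at most one. For group $l$, take $j=\min\{k,M-t_l\}$ and the points $x_i$ above, with no points if $j=0$. Enlarge the group to a set $Z$ of $M-j$ points by adding points of $E$ other than the $x_i$. Put $\pi(s)=\prod_{\zeta\in Z}(s-h(\zeta))$.

Let $H_l$ be diagonal with the entries $\zeta\in Z$ and $x_i$. Let $y_l$ have the entry $1/\varepsilon$ at each $\zeta$ and the entry $\sqrt{w_i}/\pi(h(x_i))$ at $x_i$. Evaluate polynomials at $h(H_l)$ and apply them to $y_l$. The polynomials $s^\nu\pi(s)$, $\nu<j$, give the basis of $\mathcal K'$. The Lagrange polynomials for the nodes $h(Z)$, multiplied by $\varepsilon$, give vectors that tend to the coordinate vectors of $Z$ as $\varepsilon\to0$.

For small $\varepsilon$, the Krylov subspace of order $M$ therefore has dimension $M$ and at least $t_l+j$ Ritz values in $(\alpha,\beta)$. Take $H=\bigoplus_lH_l$ and $A=H^{1/2}$, with $y_l$ supported on block $l$. Then

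$$\widehat t\ \ge\ \sum_{l=1}^L\min\{M,t_l+k\}=\min\{LM,t+Lk\},$$

because the $t_l$ differ by at most one. ∎

Part (i) uses neither the monotonicity of $h$ nor the positivity of $H$. It holds for any symmetric matrix and any real function $h$, with $E$ replaced by any set that contains the non-target eigenvalues.

### 3.2 Transformations that keep the classical bound

Define

$$W(x)=\frac{x-\alpha}{x-\beta},\qquad R(s)=\frac{s-h(\alpha)}{s-h(\beta)},\qquad W_h(x)=R(h(x)).$$

Both $W$ and $W_h$ take values in $[0,1)$ on $E_-$ and in $(1,\infty]$ on $E_+$.

In (3), $p=0$ would force $q$ to vanish on $h(E_+)$, and $q=0$ would force $p$ to vanish on $h(E_-)$. So both are nonzero, and $k$ is the least degree of a complex rational function $r=p/q$ with

$$|r(h(x))|^2\le W(x)\ \text{ on }E_-,\qquad |r(h(x))|^2\ge W(x)\ \text{ on }E_+.\tag{6}$$

This is a weighted form of Zolotarev's third problem.

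For $x_1<x_2<x_3<x_4$, we use the cross-ratios

$$\chi(x_1,\dots,x_4)=\frac{(x_2-x_1)(x_4-x_3)}{(x_3-x_1)(x_4-x_2)}\in(0,1),\qquad \chi_h(x_1,\dots,x_4)=\chi(h(x_1),\dots,h(x_4)).$$

For $x<\alpha$ and $y>\beta$, we have $W(x)/W(y)=\chi(x,\alpha,\beta,y)$. The same identity links $W_h$ and $\chi_h$.

**Theorem 2.** *We always have $k\ge1$. Moreover, $k=1$ if and only if*

$$\chi(x,\alpha,\beta,y)\ \ge\ \chi_h(x,\alpha,\beta,y)^2\qquad\text{for all }c^2\le x<\alpha,\ \ \beta<y\le d^2.$$

*Proof.* By (6), $r$ has a zero at $h(\alpha)$ and a pole at $h(\beta)$. So $k\ge1$, and a solution of degree one is a multiple of $R$. Such a solution exists if and only if some $C>0$ satisfies

$$W(y)/W_h(y)^2\le C\le W(x)/W_h(x)^2$$

for all these $x$ and $y$. Such a $C$ exists precisely when every left side is at most every right side, which is the stated inequality. ∎

For $h(x)=x$, this recovers the classical bound $\widehat t\le t+L$.

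### 3.3 A closed formula to within one

Let

$$\mu(\rho)=\frac\pi2\,\frac{{\bf K}(\sqrt{1-\rho^2})}{{\bf K}(\rho)},\qquad 0<\rho<1,$$

be the Grötzsch function, where ${\bf K}$ is the complete elliptic integral of the first kind. It is decreasing and satisfies [10, Ch. 5]

$$\log\frac1\rho<\mu(\rho)<\log\frac4\rho,\qquad \mu(\rho)\,\mu\Big(\frac{1-\rho}{1+\rho}\Big)=\frac{\pi^2}2.\tag{7}$$

The complements of $E$ and $h(E)$ in the Riemann sphere have the conformal moduli

$$\mathfrak m=2\mu\Big(\sqrt{\chi(c^2,\alpha,\beta,d^2)}\Big),\qquad \mathfrak m_h=2\mu\Big(\sqrt{\chi_h(c^2,\alpha,\beta,d^2)}\Big).$$

Let $Z_j$ be the minimum of $\max_{h(E_-)}|r|\,/\min_{h(E_+)}|r|$ over rational functions of degree at most $j\ge1$. Zolotarev's theorem states that

$$\mu(Z_j)=j\,\mathfrak m_h.\tag{8}$$

See [9, §3] for symmetric intervals; the general case follows by a Möbius map. Complex coefficients do not lower $Z_j$. To see this, compose the real function $|r|^2$, of degree at most $2j$, with the optimal Möbius map for its two image intervals, and apply the real case.

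**Theorem 3.** *Let $k_0=\lceil\mathfrak m/(2\mathfrak m_h)\rceil$. Then $k\ge k_0$. If*

$$\chi_h\ge\chi\quad\text{for all increasing quadruples in }[c^2,d^2],\tag{9}$$

*then also $k\le k_0+1$.*

*Proof.* The function $W$ decreases on each of $E_-$ and $E_+$. If $k<\infty$, then (6) gives

$$Z_k^2\le W(c^2)/W(d^2)=\chi(c^2,\alpha,\beta,d^2).$$

By (8), this means $k\,\mathfrak m_h\ge\mathfrak m/2$.

Conversely, (8) provides $r_0$ of degree at most $k_0$ with $|r_0|^2\le W(c^2)$ on $h(E_-)$ and $|r_0|^2\ge W(d^2)$ on $h(E_+)$. For $c^2<x<\alpha$ and $\beta<y<d^2$,

$$\frac{W(x)}{W(c^2)}=1-\chi(c^2,x,\alpha,\beta),\qquad \frac{W(d^2)}{W(y)}=1-\chi(\alpha,\beta,y,d^2),$$

and the same identities hold for $W_h$ and $\chi_h$. Hence (9) gives

$$W_h(x)W(c^2)\le W_h(c^2)W(x)\le W(x),\qquad W_h(y)W(d^2)\ge W_h(d^2)W(y)\ge W(y).$$

Since $W_h(x)\le1\le W_h(y)$, the function $r=Rr_0$ satisfies (6). At the endpoints this follows by continuity. ∎

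For smooth $h$ with $h'>0$, condition (9) says that $h$ has a nonnegative Schwarzian derivative [11, Ch. IV]. For such transformations, the worst-case number of spurious values per input vector is about half the factor by which $h$ shrinks the conformal modulus.

## 4 The exponential transformation

In this section, $g=\exp$, $h=\log$ and $\kappa=d/c$.

### 4.1 Dependence on the condition number

**Theorem 4.**

(i) *We have $k=1$ for all $a,b$ with $c<a<b<d$ if and only if $\kappa\le\kappa_0$. Here $\kappa_0=46.06\ldots$ is the root greater than one of $(\kappa+1)\log\kappa=4(\kappa-1)$.*

(ii) *For all $c<a<b<d$,*

$$0\le k-\left\lceil\frac{\mu(a/b)}{\mathfrak m_h}\right\rceil\le1,\qquad \mathfrak m_h=2\mu\left(\sqrt{\frac{\log(a/c)\log(d/b)}{\log(b/c)\log(d/a)}}\right).$$

(iii) *As $\kappa\to\infty$,*

$$\max_{a,b}k=(C_*+o(1))\log\kappa,\qquad C_*=\frac1{\pi^2}\max_{0<\xi<1}\xi\mu(\xi)\approx0.113 .$$

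*Proof.* (i) We start from

$$\log\frac1{\chi(x_1,\dots,x_4)}=\int_{x_2}^{x_3}\Big(\frac1{x-x_1}+\frac1{x_4-x}\Big)dx .$$

Put $x=e^s$, $2u=s-\log x_1$ and $2v=\log x_4-s$. With respect to $ds$, the integrand becomes $\frac12(\coth u+\coth v)$. The corresponding integrand for $\chi_h$ is $\frac12(1/u+1/v)$. Their ratio is

$$\frac{\coth u+\coth v}{1/u+1/v}=\frac{\sinh(u+v)}{u+v}\cdot\frac u{\sinh u}\cdot\frac v{\sinh v}.\tag{10}$$

It is at least one because $\coth u\ge1/u$, so (9) holds.

The interval $(x_2,x_3)$ may be arbitrarily short. By Theorem 2, therefore, $k=1$ for all $a,b$ if and only if (10) is at most $2$ whenever $u+v\le\log\kappa$. The function $\log(\sinh u/u)$ is convex, so for fixed $u+v$ the ratio is largest at $u=v$. There it equals $u\coth u$, which increases with $u$. Setting $u=\frac12\log\kappa$ gives (i).

(ii) Since $W\le\alpha/\beta$ on $E_-$ and $W\ge1$ on $E_+$, (6) implies $Z_k\le a/b$. With (8), this is the lower bound.

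For the upper bound, use the logarithmic mean

$$\Lambda(x,y)=\frac{x-y}{\log x-\log y}=\int_0^1x^{1-\theta}y^\theta\,d\theta .$$

The integral formula shows that

$$\frac\alpha\beta\le\frac{W(x)}{W_h(x)}=\frac{\Lambda(x,\alpha)}{\Lambda(x,\beta)}\le1.\tag{11}$$

By (8), there is $r_0$ of degree at most $\lceil\mu(a/b)/\mathfrak m_h\rceil$ with $|r_0|\le a/b$ on $h(E_-)$ and $|r_0|\ge1$ on $h(E_+)$. By (11), $Rr_0$ satisfies (6).

(iii) Put $\xi=\log(b/a)/\log\kappa$. The function $u\mapsto\log(u/(u+\xi))$ is concave. Hence the square root in (ii) is at most $(1-\xi)/(1+\xi)$, with equality when $a/c=d/b$. By (ii) and (7),

$$\max_{a,b}k=\frac1{\pi^2}\sup_{0<\xi<1}\mu(\kappa^{-\xi})\mu(\xi)+O(1).$$

Let $\delta=\xi\log\kappa$. If $\delta\ge1$, then (7) shows that the product equals $\xi\mu(\xi)\log\kappa+O(\log\log\kappa)$. If $\delta<1$, then (7) gives

$$\mu(e^{-\delta})=\frac{\pi^2}{2\mu(\tanh(\delta/2))}\le\frac{\pi^2}{2\log(2/\delta)},\qquad \mu(\xi)\le\log\frac2\delta+\log(2\log\kappa),$$

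so the product is $O(\log\log\kappa)$. ∎

The computation in (i) also covers the powers $g(s)=s^\nu$, $\nu\ge1$. The ratio (10) becomes

$$\nu\,\frac{\coth u+\coth v}{\coth(u/\nu)+\coth(v/\nu)},$$

which lies in $[1,\nu]$ and tends to $\nu$ as $u,v\to\infty$. So these powers satisfy (9), and they keep the classical bound for all $c,a,b,d$ if and only if $\nu\le2$.

### 4.2 The quadrature rule

The rule in [1] uses an ellipse with real centre $\gamma$, semi-major axis $\rho$ and aspect ratio $\eta$. With $\theta_i=2\pi(i-\frac12)/N$, it sets

$$\tau_i=\gamma+\rho(\cos\theta_i+{\rm i}\eta\sin\theta_i),\qquad \omega_i=\frac\rho N(\eta\cos\theta_i+{\rm i}\sin\theta_i),\qquad \psi_i=e^{\tau_i}\omega_i .$$

**Theorem 5.** *Consider the untruncated method (1) with this rule. Let $N$ be even, $0<\eta<1$ and $\eta\rho<2\pi$. Fix the ellipse and $L,M,\ell$.*

(i) *Let $A$ have $n\ge LM$ distinct singular values in $[c,d]$. For almost every $V_{\rm in}$, every $\varepsilon>0$ and all sufficiently large $N$, at most $t+Lk$ computed values lie in $(a+\varepsilon,b-\varepsilon)$.*

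(ii) *Let $A$ be the matrix of Theorem 1(ii). For every sufficiently large $N$, a nonempty open set of inputs $V_{\rm in}$ gives at least $\min\{LM,t+Lk\}$ computed values in $(a,b)$.*

*Proof.* We first show that for each real $s$ and $j<M$,

$$f_j(e^s)=\varphi(s)\big(s^j+o(1)\big)\quad(N\to\infty),\qquad \varphi(s)=\sum_i\frac{\omega_i}{\tau_i-s}.\tag{12}$$

A relative estimate is needed because $\varphi$ is exponentially small outside the ellipse.

Write $e^\tau/(e^\tau-e^s)=1/(\tau-s)+G(\tau)$. The poles of $G$ are $s+2\pi{\rm i}\nu$ with integers $\nu\ne0$. The rule satisfies $\sum_i\omega_i\tau_i^\nu=0$ for $0\le\nu\le N-2$. Hence, for $N\ge M$,

$$f_j(e^s)=s^j\varphi(s)+\sum_i\omega_i\tau_i^jG(\tau_i).\tag{13}$$

Put $\tau(\zeta)=\gamma+\frac12\rho\sqrt{1-\eta^2}\,(\zeta+\zeta^{-1})$ and $r=\sqrt{(1+\eta)/(1-\eta)}$. The quadrature points correspond to the roots of $\zeta^N=-r^N$, and $\omega_i=\zeta_i\tau'(\zeta_i)/N$. Write $s=\tau(z)$ with $|z|\ge1$, so that $z$ is real or unimodular. Averaging

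$$\frac{\zeta\tau'(\zeta)}{\tau(\zeta)-s}=\frac\zeta{\zeta-z}+\frac\zeta{\zeta-z^{-1}}-1$$

over these roots gives

$$\varphi(s)=\frac1{1+(z/r)^N}-\frac1{1+(zr)^N}\sim\frac1{1+(|z|/r)^N}.$$

The poles of $G$ lie outside the ellipse $|\zeta|=r$, since $\eta\rho<2\pi$. They also lie outside the confocal ellipse through $s$, since they are farther than $s$ from both foci. So $G$ is analytic on and inside a confocal ellipse with parameter $r'>\max\{r,|z|\}$.

The last sum in (13) is the trapezoidal rule for a contour integral that vanishes by Cauchy's theorem. Laurent expansion in $\zeta$ bounds it by $O((r/r')^N)=o(\varphi(s))$. This proves (12).

Work in an eigenbasis of $H$. For large $N$, the diagonal matrix $D=\varphi(T)f_0(H)^{\ell-1}$ is nonsingular, and

$$\widehat S_j=(T^j+\Delta_j)DV_{\rm in}$$

with diagonal matrices $\Delta_j\to0$.

For (ii), choose $V_{\rm in}=D^{-1}Y$ with $Y$ from Theorem 1(ii). Then $\widehat S$ converges to the extremal Krylov matrix, which has full column rank. Continuity of the Ritz values gives the count and its stability under small changes of $V_{\rm in}$.

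For (i), put $K=[V_{\rm in},\dots,T^{M-1}V_{\rm in}]$, so that $\widehat S=D(K+o(1))$. Each maximal minor of $K$ is a nonzero polynomial in $V_{\rm in}$. Indeed, assigning $M$ of its rows to each input vector produces a product of Vandermonde determinants. So all these minors are nonzero for almost every $V_{\rm in}$.

Order the rows by decreasing $|D_{ii}|$, and split them after row $LM$. Then $\mathcal R(DK)$ is the graph of $D_2K_2K_1^{-1}D_1^{-1}$. The diagonal factors multiply each entry of $K_2K_1^{-1}$ by a number of modulus at most one, and there are only finitely many orderings. Replacing $K$ by $K+o(1)$ therefore changes the graph matrix by $o(1)$. The orthogonal projector and the Ritz values also change by $o(1)$. Now apply Theorem 1(i) with $Y=DV_{\rm in}$. ∎

### 4.3 Random inputs

The inputs in Theorem 1(ii) were specially constructed. The next theorem gives a setting in which Gaussian inputs produce almost as many spurious values. It concerns (2) with a filter that stays fixed as $M$ grows. Put $I=h(E)$.

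**Theorem 6.** *Let $A_n$ have all its singular values in $[c,a]\cup[b,d]$. Assume that the empirical distribution of $\log\sigma_i^2$ converges weakly to a continuous positive density $w$ on $I$. Let $Y=f(T)V_{\rm in}$, where $V_{\rm in}$ is standard Gaussian and $f$ is a fixed continuous real function without zeros on $I$. Then, for every sufficiently large fixed $M$,*

$$L(k-C)\le\widehat t\le Lk$$

*with probability tending to one as $n\to\infty$. The constant $C$ depends only on the ratios $\log(a/c):\log(b/a):\log(d/b)$.*

If these ratios are fixed and $b/a\to\infty$, then $k\to\infty$ by Theorem 4(ii), so the two bounds agree to leading order.

*Proof.* Throughout, $C$ denotes constants that depend only on $I$ up to affine maps. Let $\omega$ be the equilibrium measure of $I$. We use two classical facts.

First, suppose that $v\ge0$ and $\log v$ are $\omega$-integrable. Then

$$\limsup_{M\to\infty}\ {\rm cap}(I)^{-2M}\min_{P\text{ monic},\ \deg P=M}\int P^2v\,d\omega\ \le\ C\exp\int\log v\,d\omega.\tag{14}$$

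This follows from Widom's asymptotic formula [12, §12]. After the Szegő function of $v$ is factored out, his extremal constant depends only on $I$ and a character, and it is bounded over all characters.

Second, let $\nu=\nu_+-\nu_-$ be the equilibrium measure of the condenser, where $\nu_\pm$ are probability measures on $h(E_\pm)$ [13, Ch. VIII]. On the convex hull of $I$,

$$\int\log|s-x|\,d\nu(s)=\text{const}+\mathfrak m_h\,\Omega(x),\tag{15}$$

where $\Omega=1$ on $h(E_-)$, $\Omega=0$ on $h(E_+)$, and $0\le\Omega\le1$ between them. Let $e_1,\dots,e_4$ be the endpoints of $I$. The densities of $|\nu|$ and $\omega$ are multiples of $\prod_i|s-e_i|^{-1/2}$ and $|s-s_0|\prod_i|s-e_i|^{-1/2}$, with $s_0$ inside the gap. Hence $|\nu|\le C\omega$.

For every continuous $\phi$, Chebyshev's inequality gives

$$\frac1nY^{\rm T}\phi(T)Y\to\Big(\int\phi f^2w\,ds\Big)I_L\quad\text{in probability}.$$

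Write $f^2w\,ds=v\,d\omega$, and note that $\log v$ is $\omega$-integrable. For fixed $M$, the Ritz values converge to $L$ copies of the Ritz values of multiplication by $e^s$ on the polynomials of degree less than $M$ in $L^2(v\,d\omega)$. Let $k_M$ of these scalar Ritz values lie in $(\alpha,\beta)$. By Theorem 1(i), it remains to prove that $k_M\ge k-C$.

For $\theta\in\{\alpha,\beta\}$, put $v_\theta(s)=\Lambda(e^s,\theta)v(s)$, so that $(e^s-\theta)v=(s-\log\theta)v_\theta$. Let $\pi_\theta$ be the orthonormal polynomial of degree $M$ for $v_\theta\,d\omega$. Gauss quadrature diagonalizes the form $p\mapsto\int(s-\log\theta)p^2v_\theta\,d\omega$. By the law of inertia, the numbers of Ritz values below and at $\theta$ equal the numbers of zeros of $\pi_\theta$ below and at $\log\theta$. Using (15) and $\nu(I)=0$, we obtain

$$k_M\ \ge\sum_{\pi_\beta(x)=0}\Omega(x)-\sum_{\pi_\alpha(x)=0}\Omega(x)=\frac1{\mathfrak m_h}\int\log\Big|\frac{\pi_\beta}{\pi_\alpha}\Big|\,d\nu .$$

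Put $X_\theta=\log(\pi_\theta^2v_\theta)$. By (11),

$$2\log|\pi_\beta/\pi_\alpha|=\log W(e^s)-\log W_h(e^s)+X_\beta-X_\alpha .$$

We have $\int\log W(e^s)\,d\nu\ge2\log(b/a)$, because $W\ge1$ on $E_+$ and $W\le\alpha/\beta$ on $E_-$. By (15), $\int\log W_h(e^s)\,d\nu=\mathfrak m_h$.

Since $\int e^{X_\theta}d\omega=1$, the positive part of $X_\theta$ has integral at most one. Inequality (14) and the bound $\int\log|s-x|\,d\omega(s)\ge\log{\rm cap}(I)$ give $\int X_\theta\,d\omega\ge-C$ for large $M$. Thus $\int|X_\theta|\,d|\nu|\le C$, and

$$k_M\ge\frac{\log(b/a)}{\mathfrak m_h}-C .$$

Finally, Theorem 4(ii) and (7) give $k\le\log(4b/a)/\mathfrak m_h+2$. ∎

### 4.4 Model problem

The second model problem in [1] has $(a,b)=(10^{-3},10^{-1})$, singular values in $[10^{-10},1]$, $L=20$, $M=4$ and $40$ targets. At the four endpoints, $\chi_h=7/27$ and $\chi\le10^{-4}$, so $k\ge2$ by Theorem 2.

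Without the transformation, at most $60$ of the $80$ computed values can lie in $(a,b)$ when $t=40$. With it, Theorem 1 gives a matrix and an input with these parameters for which all $80$ values from (2) lie there.

## 5 Conclusions

The nonlinear transformation of [1] can destroy the classical limit of one spurious value per input vector. For the subspace (2) and $t\le LM$, the largest possible number of computed values in the target interval is exactly $\min\{LM,t+Lk\}$, with $k$ defined by (6). For $g=\exp$, the classical limit can fail as soon as the condition number exceeds $46.06\ldots$, and the largest $k$ grows logarithmically with the condition number.

The extra values come from projecting $A^{\rm T}A$ onto a Krylov subspace of $h(A^{\rm T}A)$. Projecting $h(A^{\rm T}A)$ onto the same subspace and mapping its Ritz values back by $g$ restores the bound $t+L$.

We have not treated rounding errors or low-rank truncation. Theorem 5 gives no explicit number of quadrature points, and Theorem 6 does not cover filters that sharpen as $M$ grows.

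## References

[1] A. Imakura, T. Sakurai, Complex moment-based method with nonlinear transformation for computing large and sparse interior singular triplets, arXiv:2109.13655 (2021).

[2] T. Sakurai, H. Sugiura, A projection method for generalized eigenvalue problems using numerical integration, J. Comput. Appl. Math. 159 (2003) 119–128.

[3] G. Szegő, Orthogonal Polynomials, 4th ed., AMS, 1975.

[4] B. N. Parlett, The Symmetric Eigenvalue Problem, SIAM, 1998.

[5] B. Beckermann, S. Güttel, R. Vandebril, On the convergence of rational Ritz values, SIAM J. Matrix Anal. Appl. 31 (2010) 1740–1774.

[6] M. Levitin, E. Shargorodsky, Spectral pollution and second-order relative spectra for self-adjoint operators, IMA J. Numer. Anal. 24 (2004) 393–416.

[7] Z. Jia, T. Liu, A refined CJ–SS–RR method with a reliable removal approach of spurious Ritz values for the Hermitian eigenvalue problem, arXiv:2605.12846 (2026).

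[8] N. Shao, Stabilizing the Rayleigh–Ritz procedure by randomization, arXiv:2604.01037 (2026).

[9] B. Beckermann, A. Townsend, On the singular values of matrices with displacement structure, SIAM J. Matrix Anal. Appl. 38 (2017) 1227–1248.

[10] G. D. Anderson, M. K. Vamanamurthy, M. Vuorinen, Conformal Invariants, Inequalities, and Quasiconformal Maps, Wiley, 1997.

[11] W. de Melo, S. van Strien, One-Dimensional Dynamics, Springer, 1993.

[12] H. Widom, Extremal polynomials associated with a system of curves in the complex plane, Adv. Math. 3 (1969) 127–232.

[13] E. B. Saff, V. Totik, Logarithmic Potentials with External Fields, Springer, 1997.
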